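# Sharp Limits on the Efficiency Gain of Scaled Partial Envelopes in Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* The gain of a partial envelope estimator over least squares grows without bound with the immaterial variation. The scaled partial envelope model was introduced to keep this potential while making inference independent of the units of the responses. We determine how much of it any scale-equivariant estimator can keep, in terms of local asymptotic minimax risk under normal errors and fixed dimensions. Let $p$ be the number of predictors of interest and $\kappa$ the condition number of the immaterial covariance. If $\kappa=1$, no response gains more than a factor $p$, however large the immaterial variation. If the immaterial covariance grows with fixed shape, the limiting gain for a response with a nonzero coefficient is at most $p(1+\kappa)^2/(4\kappa)$, and this constant is best possible for $p\ge2$. The gain in total risk never exceeds $p\kappa$, and we find its exact supremum over the number of responses. With no restriction on the covariance, we find the exact supremum of the gain for a response in every dimension. It equals one when $p=1$.

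*Key words and phrases:* Kantorovich inequality; Local asymptotic minimax; Partial envelope model; Scale equivariance; Scaled envelope model.

## 1. Introduction

Consider $n$ independent observations from the multivariate linear regression

$$Y=\alpha+\beta X_1+\beta_2X_2+\varepsilon,\qquad \varepsilon\sim N_r(0,\Sigma),\tag{1.1}$$

with non-stochastic predictors $X_1\in\mathbb R^{p}$ and $X_2\in\mathbb R^{p_2}$. The target is $\beta\in\mathbb R^{r\times p}$, while $\alpha$, $\beta_2$ and $\Sigma>0$ are nuisance parameters. Least squares is equivariant under a change of units in the responses. We ask how much better an estimator with this property can be.

Cook, Li and Chiaromonte (2010) showed that large gains are possible when the coefficients lie in a small reducing subspace of $\Sigma$, called the envelope. Su and Cook (2011) applied the idea to the coefficients of $X_1$ alone. In both models the gain increases without bound as the immaterial variation, which lies outside the envelope, grows relative to the variation inside it.

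These estimators depend on the units of $Y$. Cook and Su (2013) removed the dependence by estimating a diagonal scaling matrix, and Cook and Su (2016) did the same for predictor envelopes. Zhang, Huang and Zhu (2023) combined scaling with partial envelopes. The asymptotic covariances in Cook and Su (2013) and Zhang et al. (2023) are the sum of an ordinary envelope term and a cost of estimating the scales, and they never exceed the least squares covariance. It is also known that scaling can use up all the parameters that the envelope saves; see, for example, Cook, Forzani and Liu (2021). To our knowledge, no earlier work bounds the gain that remains when parameters are saved.

We give such bounds, for all scale-equivariant estimators, together with examples showing that they are sharp. The main conclusion is that the size of the immaterial variation cannot produce an unbounded gain once equivariance is required. With spherical immaterial variation the gain is at most $p$, the number that a partial envelope analysis keeps small. For fixed $p$, an unbounded total gain requires an ill-conditioned immaterial covariance. The dependence on the condition number involves the Kantorovich constant, familiar from the comparison of ordinary and generalized least squares (Bloomfield and Watson, 1975).

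Section 2 reviews the models and defines the gain. Section 3 relates the gain to the covariance of Zhang et al. (2023). Section 4 contains the bounds, and Section 5 applies them to that paper's numerical work. Section 6 concludes. All proofs are in the Supplementary Materials at the end.

## 2. Scale equivariance in the partial envelope model

### 2.1 Review of partial envelope model and scaled partial envelope model

Fix $1\le u\le r-1$ and let $q=r-u$. The partial envelope model is (1.1) with

$$\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T.\tag{2.1}$$

Here $O=(\Gamma,\Gamma_0)$ is orthogonal, $\Gamma\in\mathbb R^{r\times u}$, $\eta\in\mathbb R^{u\times p}$, and $\Omega$ and $\Omega_0$ are positive definite. We call $\Omega_0$ the immaterial covariance and write $\phi=(O,\eta,\Omega,\Omega_0)$. Our $\beta,p,u$ are the $\beta_1,p_1,u_1$ of Zhang et al. (2023).

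In the scaled partial envelope model, the coefficient and covariance matrices are

$$h(\Lambda,\phi)=(\Lambda\beta,\ \Lambda\Sigma\Lambda),\tag{2.2}$$

where $\Lambda$ is an unknown positive diagonal matrix. The customary constraint $\Lambda_{11}=1$ changes neither the model nor its tangent spaces, so we omit it.

Throughout, we write

$$d=\min(p,u),\qquad m=\{dq-(r-1)\}_+,\qquad N=\min(r-1,dq)=dq-m .$$

The eigenvalues of $\Omega_0$ are $\mu_1\le\dots\le\mu_q$, and $\kappa=\mu_q/\mu_1$. Corresponding orthonormal eigenvectors of $\Sigma$ in $\operatorname{span}(\Gamma_0)$ are $v_1,\dots,v_q$. The $i$-th coordinate vector is $e_i$, and $|\cdot|$ is the Euclidean or Frobenius norm.

### 2.2 Efficiency gain of equivariant estimators

Let $\tilde X_1,\dots,\tilde X_n$ be the residuals from regressing $X_1$ on $X_2$ and an intercept, and let $S_n=n^{-1}\sum_k\tilde X_k\tilde X_k^T$. In asymptotic statements the dimensions are fixed and $S_n$ has a positive definite limit. After a linear change of $X_1$, we take this limit to be $I_p$.

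The loss for response $i$ is

$$\ell_i=n\,e_i^T(\hat\beta-\beta)S_n(\hat\beta-\beta)^Te_i/\Sigma_{ii}.$$

It is free of units, and least squares has $E\ell_i=p$.

An estimator is *equivariant* if replacing every $Y$ by $\Lambda Y$ replaces $\hat\beta$ by $\Lambda\hat\beta$, for every positive diagonal $\Lambda$. Its risk at $h(\Lambda,\phi)$ equals its risk at $h(I,\phi)$, with $\alpha$ and $\beta_2$ rescaled. It therefore suffices to evaluate it under the ordinary model (2.1). For a probability vector $w$, define

$$\mathcal M_w(\phi)=\inf_{U}\ \liminf_{n\to\infty}\ \inf_{\hat\beta\text{ equivariant}}\ \sup_{\phi'\in U,\ \alpha,\ \beta_2}E\sum_iw_i\ell_i ,$$

where $U$ ranges over the open neighborhoods of $\phi$.

Write $\mathcal M_i$ when $w=e_i$. Write $\mathcal M_{\rm tot}$ when $w_i=\Sigma_{ii}/\operatorname{tr}\Sigma$, evaluated at $\phi$; this is the total squared error in the units where (2.1) holds. The best attainable *gains* over least squares are

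$$G_i=p/\mathcal M_i,\qquad G_{\rm tot}=p/\mathcal M_{\rm tot}.$$

An open neighborhood of $\phi$ is a neighborhood of all nearby points, so

$$\mathcal M_w(\phi)\ge\limsup_{\phi'\to\phi}\mathcal M_w(\phi').\tag{2.3}$$

The same holds for $\mathcal M_{\rm tot}$, because its weights are positive and continuous.

## 3. Asymptotic covariance and local minimax risk

Let $\mathcal T$ be the range of the derivative of $h$ at $(I,\phi)$. Equip pairs $(\dot\beta,\dot\Sigma)$ with the Fisher norm

$$\|(\dot\beta,\dot\Sigma)\|^2=\operatorname{tr}(\dot\beta^T\Sigma^{-1}\dot\beta)+\tfrac12\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}.$$

The asymptotic covariance in Proposition 2 of Zhang et al. (2023) has the form $V=H(H^TJH)^\dagger H^T$ of Shapiro (1986), where $H$ is the gradient of $h$ and $J$ is the Fisher information. Equivalently, $V=\sum_kt_kt_k^T$ for any orthonormal basis $t_k=(\dot\beta_k,\dot\Sigma_k)$ of $\mathcal T$, written as vectors. The risk that $V$ assigns to response $i$ is the same for every $\Lambda$, namely

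$$R_i(\phi)=\Sigma_{ii}^{-1}\sum_k|e_i^T\dot\beta_k|^2.\tag{3.1}$$

Let $\mathcal T_0=\{\dot\beta:(\dot\beta,0)\in\mathcal T\}$, regarded as a subspace of $\mathcal T$. Define $R_i^0$ by (3.1) with $\mathcal T_0$ in place of $\mathcal T$.

Call $\phi$ *separated* if $\Omega$ and $\Omega_0$ have no common eigenvalue. For separated $\phi$ and diagonal $A\in\mathbb R^{r\times r}$, put

$$\eta_j=(I-\Omega/\mu_j)^{-1}\eta,\qquad L(A)=\sum_{j=1}^qv_jv_j^TA\Gamma\eta_j,\qquad \gamma=\max_j\frac{\|\Omega^{1/2}\eta_j\|_{\rm op}}{\mu_j}.$$

**Lemma 1.** *If $\phi$ is separated, there is an orthogonal decomposition*

$$\mathcal T_0=\{\Gamma M:M\in\mathbb R^{u\times p}\}\oplus\operatorname{range}(L).$$

*Moreover, $\dim\mathcal T=\dim\mathcal T_0+r(r+1)/2$, $\operatorname{rank}(L)\le N$, and*

$$R_i^0\le R_i\le R_i^0+p\gamma^2.\tag{3.2}$$

*If $\Lambda$ is held at $I$, the same statements hold with $L$ replaced by zero.*

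The range of $L$ describes the price of equivariance. Along these directions $\beta$ leaves the envelope while $\Sigma$ stays fixed, so the residual covariance carries no information about the change.

**Lemma 2.** *Let $1\le s\le q$, and let $\eta_1,\dots,\eta_s$ be any $u\times p$ matrices of rank $d$. For almost every orthogonal matrix $(\Gamma,v_1,\dots,v_q)$, the map $A\mapsto(v_j^TA\Gamma\eta_j)_{j\le s}$ on diagonal matrices has rank $\min(r-1,sd)$.*

Call $\phi$ *regular* if it is separated and $\operatorname{rank}(L)=N$. By Lemma 1, the derivative of $h$ then has the largest rank possible at a separated point, so the regular set is open and each $R_i$ is continuous on it. By Lemma 2 with $s=q$, this set has full measure and is dense.

**Proposition 1.** *For all $\phi$ and $w$, $\mathcal M_w(\phi)\ge\sum_iw_iR_i(\phi)$. If $\phi$ is regular, equality holds, and one sequence of equivariant estimators, which may depend on $\phi$, attains it for all $w$.*

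**Remark 1.** At regular parameters, the bounds below therefore apply to $V$ itself, as well as to every equivariant competitor.

## 4. Sharp bounds on the efficiency gain

### 4.1 Individual responses

Fix $O$, $\eta$, $\Omega$ and a positive definite $\Psi$ with condition number $\kappa$, and let $\phi_\tau=(O,\eta,\Omega,\tau\Psi)$. Large $\tau$ is the setting for which envelopes were designed. By the last statement of Lemma 1, the asymptotic covariance of the ordinary partial envelope estimator gives response $i$ a risk of at most

$$p\,e_i^T\Gamma\Omega\Gamma^Te_i/\Sigma_{ii}+p\gamma^2 .$$

This is $O(1/\tau)$ whenever $e_i\notin\operatorname{span}(\Gamma)$, so its gain is at least of order $\tau$. Equivariance changes this order.

**Proposition 2.** *Let $K(\kappa)=(1+\kappa)^2/(4\kappa)$.*

*(a) If $\Omega_0$ is a multiple of the identity, then $G_i(\phi)\le p$ for every $i$.*

*(b) If row $i$ of $\beta$ is nonzero, then $G_i(\phi_\tau)\le pK(\kappa)+O(1/\tau)$ as $\tau\to\infty$.*

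*(c) For every $p\ge2$, $\kappa\ge1$ and $\epsilon>0$, there is a family $\phi_\tau$, with $u=2$, a sufficiently large $r$ and no zero row in $\beta$, such that*

$$\lim_{\tau\to\infty}G_i(\phi_\tau)\ge pK(\kappa)-\epsilon\qquad\text{for all }i=1,\dots,r.$$

**Remark 2.** Part (a) places no condition on $\Gamma$, $\eta$ or $\Omega$. Neither (a) nor (b) comes from a shortage of constraints: for $p\ge2$ and fixed $u$, the number of parameters saved grows linearly with $r$, while the constants $p$ and $pK(\kappa)$ stay fixed.

### 4.2 Total risk

Let $\Xi$ be the sum of the $N$ smallest eigenvalues of $I_d\otimes\Omega_0$.

**Proposition 3.** *For every $\phi$,*

$$G_{\rm tot}(\phi)\le\frac{p\operatorname{tr}\Sigma}{p\operatorname{tr}\Omega+\Xi}\le\frac pd\Big(1+\frac{\kappa m}{r-1}\Big)\le\frac pd\{1+(d-1)\kappa\}.\tag{4.1}$$

*For given $r,p,u$, the second bound with $\kappa=1$ is the supremum of $G_{\rm tot}$ over all $\phi$ with spherical $\Omega_0$. For given $p,u,\kappa$, the third bound is the supremum over all $r$ and all $\phi$ whose $\Omega_0$ has condition number at most $\kappa$.*

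**Remark 3.** In particular, $G_{\rm tot}\le p\kappa$. The last two bounds do not involve the size of $\Omega_0$ relative to $\Omega$.

### 4.3 Arbitrary immaterial covariance

When $\kappa$ is unrestricted, the limit on the gain depends only on the dimensions.

**Proposition 4.** *For every $\phi$ and $i$, $\mathcal M_i(\phi)\ge(d-m)_+$. For every $\epsilon>0$, there is a nonempty open set of regular $\phi$ on which $\mathcal M_i(\phi)\le(d-m)_++\epsilon$ for all $i$. Hence, with $p/0=\infty$,*

$$\sup_\phi\max_iG_i(\phi)=\sup_\phi\min_iG_i(\phi)=\frac p{(d-m)_+}.$$

*This value is one if and only if $p(r-u)\le r-1$. It is infinite if and only if $d(r-u-1)\ge r-1$.*

**Remark 4.** The first threshold agrees with the known parameter count. Between the two thresholds the model saves parameters, but its gain is bounded over all covariance matrices. For example, the supremum is exactly $2$ when $r=4$ and $p=u=2$.

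**Remark 5.** Model (2.1) allows $\operatorname{span}(\Gamma)$ to be larger than the envelope. The suprema in Propositions 3 and 4 are unchanged if this is excluded. They are approached at regular points, where an arbitrarily small perturbation of $\Omega$ makes $\operatorname{span}(\Gamma)$ minimal.

### 4.4 Finite samples

When both covariance blocks are spherical, Proposition 2(a) has a version for every $n$, and it needs equivariance in only one response.

**Proposition 5.** *Let $\Omega=\sigma^2I$ and $\Omega_0=\sigma_0^2I$ with $\sigma\le\sigma_0$, and let $S_n>0$. Suppose that $b=\beta^Te_i\ne0$ and $\zeta=|\Gamma^Te_i|^2<1$. Fix $0<\epsilon<1$, and put*

$$\beta_\theta=\beta-\theta\,\Sigma e_ib^T/\Sigma_{ii},\qquad0\le\theta\le\epsilon .$$

*A rescaling of response $i$ alone, continuous in $\theta$ and trivial at $\theta=0$, turns $(\beta_\theta,\Sigma)$ into a model (2.1) with a parameter $\phi_\theta$ satisfying*

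$$\sigma^2I\le\Omega_\theta\le\sigma^2\Big(1+\frac{\epsilon\zeta}{1-\zeta}\Big)I,\qquad \sigma_0^2I\le\Omega_{0,\theta}\le\frac{\sigma_0^2}{1-\epsilon}I .$$

*With $\nu=n\,b^TS_nb/\Sigma_{ii}$, every estimator that is equivariant under rescaling of response $i$ satisfies*

$$\sup_{\theta,\alpha,\beta_2}E_{\phi_\theta}\ell_i\ge\frac{\nu}{\nu+4\pi^2/\epsilon^2}.$$

**Remark 6.** The number $\nu$ is the noncentrality of the usual $F$ test of $X_1$ for response $i$. Once $\nu$ is large relative to $4\pi^2/\epsilon^2$, the bound is close to $1$, against the least squares risk $p$.

## 5. Consequences for a simulation study and a real data example

The simulations of Zhang et al. (2023) use $r=10$, $\Omega=0.25I$ and $\Omega_0=\sigma_0^2I$ with $\sigma_0^2=5$. Table 1 evaluates (4.1) for their three designs. Increasing the immaterial variance without limit raises the ceiling by less than 8%.

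Table 1: Upper bounds on $G_{\rm tot}$, rounded up.

| $(p,u)$ | $\sigma_0^2=5$ | any $\sigma_0^2$ |
|---|---|---|
| $(8,2)$ | 6.62 | 7.12 |
| $(6,3)$ | 4.34 | 4.67 |
| $(4,2)$ | 3.45 | 3.56 |

Their pulp fiber example has $r=4$ and $p=u=1$, and reports reductions in asymptotic standard error of 44.62% to 99.10%. By Proposition 4, $G_i=1$ at every parameter of this model.

More explicitly, suppose that $\phi$ is separated and no entry of $\beta$ is zero. Then $A\Gamma$ ranges over $\mathbb R^r$, so $\mathcal T$ is the whole space by Lemma 1, and $V=J^{-1}$ is the least squares covariance. The reported reductions therefore cannot result from comparing these two covariances at a common parameter of this kind. We have not reanalyzed the data. The argument does not concern the gains reported there for the ordinary partial envelope, which treats the units as known.

## 6. Concluding remarks

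Scale equivariance replaces a gain that grows with the immaterial variation by one governed by the number of predictors of interest and the shape of the immaterial covariance. Partial enveloping and scaling thus work against each other. Concentrating on fewer predictors can shrink the envelope, but it also lowers the ceiling $p\kappa$ on the total gain.

Our results assume normal errors and a given $u$, and the asymptotic ones keep the dimensions fixed as $n$ grows. They concern the worst risk over small neighborhoods in which $\Omega_0$ may vary freely. They do not exclude superefficiency at exceptional parameters, or larger gains under further assumptions such as known relations between units or a known structure for $\Omega_0$.

## Supplementary Materials

We use two elementary facts repeatedly. First, the sum in (3.1) does not depend on the orthonormal basis and is additive over orthogonal subspaces. Second, the subspace $\{\Gamma M\}$ has the orthonormal basis $\Gamma\Omega^{1/2}e_ke_l^T$, so it contributes $p\,e_i^T\Gamma\Omega\Gamma^Te_i$ to that sum.

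### S1. Proof of Lemma 1

Differentiate (2.2) with $\dot\Lambda=A$ and $\dot O=BO$, where $B$ is skew-symmetric. This gives

$$\dot\beta=(A+B)\Gamma\eta+\Gamma\dot\eta,\qquad \dot\Sigma=(A+B)\Sigma+\Sigma(A-B)+\Gamma\dot\Omega\Gamma^T+\Gamma_0\dot\Omega_0\Gamma_0^T.$$

Given $A$ and $B$, the blocks $\Gamma^T\dot\beta$, $\Gamma^T\dot\Sigma\Gamma$ and $\Gamma_0^T\dot\Sigma\Gamma_0$ are free. Given $A$, the vectors $y_j^T=v_j^T(A+B)\Gamma$ are free, and

$$v_j^T\dot\beta=y_j^T\eta,\qquad v_j^T\dot\Sigma\Gamma=2\mu_jv_j^TA\Gamma-y_j^T(\mu_jI-\Omega).$$

By separation, the second equation can be solved for $y_j$. Hence $\mathcal T$ consists of the pairs

$$\big(\Gamma M+2L(A)+F(\dot\Sigma),\ \dot\Sigma\big),\qquad F(\dot\Sigma)=-\sum_j\mu_j^{-1}v_jv_j^T\dot\Sigma\Gamma\eta_j,$$

where $M$, the diagonal matrix $A$ and the symmetric matrix $\dot\Sigma$ are arbitrary. This gives $\mathcal T_0$ and $\dim\mathcal T$. The decomposition is orthogonal because $\Gamma^T\Sigma^{-1}\Gamma_0=0$.

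We have $L(I)=0$. Also, $L(A)$ has its columns in $\operatorname{span}(\Gamma_0)$ and its rows in the row space of $\eta$. Thus $\operatorname{rank}(L)\le N$.

The first inequality in (3.2) follows from $\mathcal T_0\subseteq\mathcal T$. For the second,

$$\|(F(\dot\Sigma),0)\|^2=\sum_j\mu_j^{-3}|v_j^T\dot\Sigma\Gamma\eta_j|^2\le\gamma^2\sum_j\mu_j^{-1}|v_j^T\dot\Sigma\Gamma\Omega^{-1/2}|^2\le\gamma^2\|(0,\dot\Sigma)\|^2 .$$

Let $t=(\dot\beta,\dot\Sigma)\in\mathcal T$ be orthogonal to $\mathcal T_0$. Then $\dot\beta$ is the projection of $F(\dot\Sigma)$ onto the orthogonal complement of $\mathcal T_0$, so $\|(\dot\beta,0)\|\le\gamma\|t\|$. By the Cauchy–Schwarz inequality, $\dot\beta_{il}^2/\Sigma_{ii}\le\gamma^2\|t\|^2$. Each of the $p$ entries of row $i$ therefore adds at most $\gamma^2$ to (3.1).

Setting $A=0$ throughout proves the last statement. ∎

### S2. Proof of Lemma 2

The rank is at most $\min(r-1,sd)$, since $I$ is in the kernel. The minors of the map are analytic in the orthogonal matrix. Changing the sign of one row of that matrix leaves the map unchanged and exchanges the two components of the orthogonal group. It is thus enough to find one matrix at which the bound is attained.

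Put $k=r-s\ge u$. Choose a semi-orthogonal $W\in\mathbb R^{k\times u}$ such that any $d$ rows of each $W\eta_j$ are linearly independent. A uniformly distributed $W$ has this property almost surely, because $\operatorname{span}(W\eta_j)$ is then a uniformly distributed $d$-dimensional subspace.

Choose positive integers $d_1,\dots,d_s$ that sum to $r-1$ and differ by at most one. Then $\sum_j\min(d_j,d)=\min(r-1,sd)$. Cover $\{1,\dots,k\}$ by intervals $I_1,\dots,I_s$ of sizes $d_1,\dots,d_s$, each starting at the last point of its predecessor. The $r-1$ edges $\{k+j,l\}$, $l\in I_j$, connect $\{1,\dots,r\}$, so they form a tree.

Let $B$ be skew-symmetric, with $B_{k+j,l}=1=-B_{l,k+j}$ on these edges and zeros elsewhere. Set $\Gamma=e^{\epsilon B}(W^T,0)^T$ and $v_j=e^{\epsilon B}e_{k+j}$ for $j\le s$, and complete these columns to an orthogonal matrix. For $A=\operatorname{diag}(a_1,\dots,a_r)$,

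$$v_j^TA\Gamma\eta_j=\epsilon\sum_{l\in I_j}(a_{k+j}-a_l)\,e_l^TW\eta_j+O(\epsilon^2).$$

Differences along the edges of a tree can be prescribed freely. The coefficient of $\epsilon$ is therefore a map of rank $\sum_j\min(d_j,d)$. The rank is at least this large for small $\epsilon\ne0$. ∎

### S3. Proof of Proposition 1

*Lower bound.* We use the following case of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that a family indexed by $\theta\in\mathbb R^k$ is locally asymptotically normal at $0$, with rate $\sqrt n$ and information $I_k$, and that $\chi$ is differentiable at $0$. Then, for all estimators and all $\delta>0$,

$$\liminf_n\sup_{|\theta|<\delta}nE_\theta|\hat\chi-\chi(\theta)|^2\ge|D\chi(0)|^2 .$$

Take $k=\dim\mathcal T$. Choose a smooth map $\theta\mapsto(\Lambda_\theta,\phi_\theta)$ through $(I,\phi)$ such that the partial derivatives of $h(\Lambda_\theta,\phi_\theta)=(\beta(\theta),\Sigma(\theta))$ at $0$ form an orthonormal basis of $\mathcal T$. Choose $\alpha$ and $\beta_2$ so that observation $j$ has mean $\beta(\theta)\tilde X_j$. This smooth normal family is locally asymptotically normal with information $I_k$.

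Let $\chi_{il}(\theta)=(w_i/\Sigma_{ii})^{1/2}\beta_{il}(\theta)$, so that $|D\chi(0)|^2=\sum_iw_iR_i$. An equivariant estimator has the same risk at $h(\Lambda_\theta,\phi_\theta)$ as at $h(I,\phi_\theta)$. For small $\delta$, all $\phi_\theta$ lie in any given $U$, and the ratios $\Sigma_{ii}(\theta)/\Sigma_{ii}$ are arbitrarily close to one. The lower bound follows.

*Upper bound.* Let $\phi$ be regular and $y_*=h(I,\phi)$. The derivative of $h$ has constant rank near $(I,\phi)$. Hence $h$ maps a small neighborhood onto a submanifold $\mathcal H$ whose tangent space at $y_*$ is $\mathcal T$.

On a small ball around $y_*$, let $\Pi$ be the nearest-point map to $\mathcal H$ in the Fisher norm at $y_*$. It is smooth and bounded there, and its derivative at $y_*$ is the orthogonal projection $P_{\mathcal T}$. Outside the ball, let $\Pi$ be the identity. For $y=(b,C)$, write $\Lambda\cdot y=(\Lambda b,\Lambda C\Lambda)$ and define

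$$\Delta(y)=\operatorname{diag}\{(C_{ii}/\Sigma_{ii})^{1/2}\},\qquad \psi(y)=\Delta(y)\cdot\Pi\{\Delta(y)^{-1}\cdot y\}.$$

The map $\psi$ is equivariant, and it fixes $h(I,\phi')$ for all $\phi'$ near $\phi$. Infinitesimal rescalings of $y_*$ lie in $\mathcal T$, so $D\psi(y_*)=P_{\mathcal T}$.

Let $\tilde y$ be the least squares estimator together with the residual covariance, and let $\hat\beta=\psi_1(\tilde y)$ be the first component of $\psi(\tilde y)$. The function $\psi_1$ is smooth near $y_*$ and grows at most linearly. For some constant $c$, all $y$ and all $y'$ near $y_*$, it follows that

$$|\psi_1(y)-\psi_1(y')-D\psi_1(y')(y-y')|\le c|y-y'|^2 .$$

The law of $\tilde y$ is free of $\alpha$ and $\beta_2$. Uniformly in the true value $y'$ near $y_*$, we have $E|\tilde y-y'|^4=O(n^{-2})$, and $n$ times the second moment matrix of $\tilde y-y'$ tends to $J(y')^{-1}$. Thus $E_{\phi'}\ell_i$ converges uniformly near $\phi$ to a continuous function of $\phi'$. Its value at $\phi$ is $R_i(\phi)$, because $P_{\mathcal T}J^{-1}P_{\mathcal T}^T=V$. Shrinking $U$ completes the proof. ∎

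### S4. Proof of Proposition 2

Let $\phi$ be separated. Put $g=\Gamma^Te_i$, $c_j=(v_j^Te_i)^2$ and $z_j=\eta_j^Tg$, so that

$$\Sigma_{ii}=g^T\Omega g+\sum_jc_j\mu_j .$$

If all $c_j$ vanish, the subspace $\{\Gamma M\}$ alone gives $R_i\ge p$, and there is nothing to prove. Otherwise consider

$$t=L(e_ie_i^T)=\sum_j(v_j^Te_i)v_jz_j^T .$$

Row $i$ of $t$ is $\sum_jc_jz_j^T$, and its squared Fisher norm is $\sum_jc_j|z_j|^2/\mu_j$. If $t\ne0$, Lemma 1 and Proposition 1 give

$$\Sigma_{ii}\mathcal M_i\ge p\,g^T\Omega g+\frac{|\sum_jc_jz_j|^2}{\sum_jc_j|z_j|^2/\mu_j}.\tag{S.1}$$

*(a)* If $\Omega_0=\mu I$, all $z_j$ equal one vector $z$. When $z\ne0$, the last term of (S.1) is $\mu\sum_jc_j$, so $\mathcal M_i\ge1$. With $\Omega_0$ fixed, the separated parameters with $z\neq0$ are dense. Now apply (2.3).

*(b)* For large $\tau$, $\phi_\tau$ is separated and $z_j=\beta^Te_i+O(1/\tau)$. The last term of (S.1) is therefore

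$$\{1+O(1/\tau)\}\frac{(\sum_jc_j)^2}{\sum_jc_j/\mu_j}.$$

The Kantorovich inequality states that

$$\Big(\sum_jc_j\mu_j\Big)\Big(\sum_jc_j/\mu_j\Big)\le K(\kappa)\Big(\sum_jc_j\Big)^2 .$$

It follows from $\mu_j+\mu_1\mu_q/\mu_j\le\mu_1+\mu_q$ and the arithmetic–geometric mean inequality. Hence $\mathcal M_i\ge1/K(\kappa)-O(1/\tau)$.

*(c)* Let $r=4k$ with $k\ge2$. Let $(2k)^{1/2}\Gamma$ consist of $k$ stacked copies of the four rows

$$(1,0),\qquad(0,1),\qquad2^{-1/2}(1,1),\qquad2^{-1/2}(1,-1).$$

Take $\eta=(I_2,0)$ and $\Omega=I_2$. Put $\rho=(\kappa-1)/(\kappa+1)$, so that $1-\rho^2=1/K(\kappa)$, and define

$$C=I_{2k}\otimes\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad\Psi=(\Gamma_0^TC^{-1}\Gamma_0)^{-1}.$$

The eigenvalues of $\Psi$ lie in $[1-\rho,1+\rho]$. Both endpoints occur, since each eigenspace of $C$ has dimension greater than two and so meets $\operatorname{span}(\Gamma_0)$ nontrivially. Thus $\Psi$ has condition number $\kappa$.

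The spans of $C^{-1/2}\Gamma_0$ and $C^{1/2}\Gamma$ are orthogonal complements, which gives

$$\Gamma_0\Psi\Gamma_0^T=C-C\Gamma(\Gamma^TC\Gamma)^{-1}\Gamma^TC .$$

The rows of $C\Gamma$ are $O(k^{-1/2})$. Hence, uniformly in $i$,

$$\lim_{\tau\to\infty}\Sigma_{ii}/\tau=1-O(1/k).\tag{S.2}$$

As $\tau\to\infty$, we have $\gamma\to0$ and $L(A)\to L_\infty(A)=\Gamma_0\Gamma_0^TA\beta$. If $L_\infty(A)=0$, then $A\Gamma=\Gamma M$ for some $2\times2$ matrix $M$, and every row of $\Gamma$ is a left eigenvector of $M$. Three pairwise nonparallel rows force $M$, and hence $A$, to be scalar. So $L_\infty$ has rank $r-1$. Consequently $\phi_\tau$ is regular for large $\tau$, and $\operatorname{range}(L)\to\operatorname{range}(L_\infty)$.

For a space $\mathcal S$ of $r\times p$ matrices, let $f_i(\mathcal S)=\sum_l|e_i^Tt_l|^2$, where the $t_l$ form an orthonormal basis for the inner product $\operatorname{tr}(t^TC^{-1}t')$. On matrices with columns in $\operatorname{span}(\Gamma_0)$, this inner product is $\tau$ times the Fisher inner product. Lemma 1 and Proposition 1 now give

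$$\lim_{\tau\to\infty}\mathcal M_i(\phi_\tau)=\frac{f_i\{\operatorname{range}(L_\infty)\}}{\lim_{\tau\to\infty}\Sigma_{ii}/\tau}.\tag{S.3}$$

The range of $L_\infty$ lies in $\mathcal A+\mathcal B$, where $\mathcal A=\{A\beta:A\text{ diagonal}\}$ and $\mathcal B=\{\Gamma M\eta:M=M^T\}$. The matrices $e_le_l^T\beta$ are mutually orthogonal, because rows of $\beta$ that share a block of $C$ are orthogonal. Therefore

$$f_i(\mathcal A)=1/(C^{-1})_{ii}=1-\rho^2 .$$

The orthogonal complement $\mathcal D$ of $\mathcal A$ in $\mathcal A+\mathcal B$ has dimension at most three, so $\sum_if_i(\mathcal D)\le3\|C\|_{\rm op}\le6$. Permuting the $k$ copies preserves $\mathcal D$ and the inner product. Hence $f_i(\mathcal D)\le6/k$ for every $i$.

By (S.2) and (S.3), $\lim_\tau\mathcal M_i\le1/K(\kappa)+O(1/k)$ uniformly in $i$. Taking $k$ large proves (c). ∎

### S5. Proof of Proposition 3

*The bounds.* By (2.3) and the continuity of $\Xi$, it suffices to prove the first inequality at regular $\phi$. Let $\mathcal R\subseteq\mathbb R^p$ be a $d$-dimensional space containing the row space of $\eta$. Let $Z_1,\dots,Z_N$ be a Frobenius-orthonormal basis of $\Sigma^{-1/2}\operatorname{range}(L)$. By Lemma 1,

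$$\sum_i\Sigma_{ii}R_i^0=p\operatorname{tr}\Omega+\sum_{l=1}^N\operatorname{tr}(Z_l^T\Sigma Z_l).\tag{S.4}$$

Each $Z_l$ has its columns in $\operatorname{span}(\Gamma_0)$ and its rows in $\mathcal R$. On the space of such matrices, the operator $Z\mapsto\Sigma Z$ has the eigenvalues of $I_d\otimes\Omega_0$. The sum of a symmetric quadratic form over $N$ orthonormal vectors is at least the sum of its $N$ smallest eigenvalues (Fan, 1949). The last term of (S.4) is thus at least $\Xi$, and Proposition 1 gives the first inequality.

Since $\Xi\ge N\mu_1$,

$$d\operatorname{tr}\Omega_0\le\Xi+m\mu_q\le\Xi(1+\kappa m/N).$$

Also $N=r-1$ whenever $m>0$. This gives the second inequality. The third follows from $m\le(d-1)(r-1)$.

*Sharpness.* Replacing $\eta$ by $c\eta$, $c\ne0$, preserves regularity and $R_i^0$, and multiplies $\gamma$ by $|c|$. By (3.2) and Proposition 1, the value (S.4) at a regular point is therefore the limit of $\operatorname{tr}(\Sigma)\mathcal M_{\rm tot}$ as $c\to0$. Below we take $\Omega=\omega I$ and $\eta$ of rank $d$. Each $\eta_j$ is then a nonzero multiple of $\eta$, so a choice of $O$ from Lemma 2 serves for all $\omega\in(0,1)$.

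First let $\Omega_0=I$. Then (S.4) equals $pu\omega+N$. Letting $\omega\to0$ gives the gain $pq/N$, which is the second bound with $\kappa=1$. If $d=1$, this gain equals $p$, which is the third bound for every $\kappa$. If $\kappa=1$, it tends to the third bound $p$ as $r\to\infty$.

It remains to treat $d\ge2$ and $\kappa>1$. Let $r=sd+1$, with $s$ so large that $s<q$. Set $\mu_j=1$ for $j\le s$ and $\mu_j=\kappa$ for $j>s$. As $\omega\uparrow1$,

$$(1-\omega)L(A)\to\sum_{j\le s}v_jv_j^TA\Gamma\eta .$$

By Lemma 2, we may choose $O$ so that this limit has rank $sd=r-1$. For $\omega$ near one, $\phi$ is then regular, and the range of $L$ converges to a space of matrices with columns in $\operatorname{span}(v_1,\dots,v_s)$. So (S.4) tends to $pu+sd$, and the gain approaches

$$\frac{p\{u+s+(q-s)\kappa\}}{pu+sd}.$$

As $s\to\infty$, this tends to $(p/d)\{1+(d-1)\kappa\}$. ∎

### S6. Proof of Proposition 4

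*Lower bound.* By (2.3), we may assume that $\phi$ is regular. Take $\mathcal R$ as in S5. The matrices with rows in $\mathcal R$ form a space of dimension $rd$. By Lemma 1, $\mathcal T_0$ meets it in dimension $ud+N=rd-m$. Hence $\mathcal T_0$ meets its $d$-dimensional subspace $\{\Sigma e_ia^T:a\in\mathcal R\}$ in dimension at least $(d-m)_+$. Every matrix $t$ of unit Fisher norm in this subspace has $|e_i^Tt|^2=\Sigma_{ii}$. Thus $\mathcal M_i=R_i\ge(d-m)_+$.

*Upper bound.* Let $\eta$ have rank $d$. Take $\Omega=I$, $\mu_1=\dots=\mu_{q-1}=2$ and $\mu_q=\tau>2$. Each $\eta_j$ is a nonzero multiple of $\eta$. Choose $O$ so that $v_q$ has no zero entry and the conclusion of Lemma 2 holds for $s=q$ and, if $q>1$, for $s=q-1$. Then $\phi$ is regular for every $\tau>2$. The space

$$\mathcal K=\{t\in\operatorname{range}(L):v_j^Tt=0\text{ for }j<q\}$$

does not depend on $\tau$, and

$$\dim\mathcal K=\min(r-1,qd)-\min\{r-1,(q-1)d\}=(d-m)_+ .$$

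Choose fixed diagonal matrices $A_l$ whose images form a basis for the range of $A\mapsto(v_j^TA\Gamma\eta)_{j<q}$. The space $\Sigma^{-1/2}\mathcal T_0$ is spanned by $\{\Gamma M\}$, $\mathcal K$ and the matrices $\Sigma^{-1/2}L(A_l)$. In these last matrices the $v_q$ component is $O(\tau^{-1/2})$, while the remaining parts are constant in $\tau$ and linearly independent. Therefore $\Sigma^{-1/2}\mathcal T_0$ converges to a Frobenius-orthogonal sum $\mathcal K\oplus\mathcal S$, where $v_q^TZ=0$ for all $Z\in\mathcal S$.

For a Frobenius-orthonormal basis $Z_l$ of $\Sigma^{-1/2}\mathcal T_0$,

$$R_i^0=\sum_l|x_i^TZ_l|^2,\qquad x_i=\Sigma^{1/2}e_i/\Sigma_{ii}^{1/2}.$$

Since $v_q$ has no zero entry, $x_i\to\pm v_q$. Hence $R_i^0\to\dim\mathcal K$ for every $i$. Fix a large $\tau$, and then shrink $\eta$ to make $p\gamma^2$ small. By (3.2), Proposition 1 and the continuity of $R_i$ on the regular set, the claim holds on an open set.

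*The thresholds.* The supremum is infinite exactly when $m\ge d$, that is, when $d(q-1)\ge r-1$. It is one exactly when $d=p$ and $m=0$. This is equivalent to $pq\le r-1$, since $p>u$ would give $pq\ge(u+1)q\ge r$. ∎

### S7. Proof of Proposition 5

Write $e=e_i$, $\omega=\sigma^2$ and $\mu=\sigma_0^2$. Since $b\ne0$, we have $\zeta>0$. Put $x=\Gamma\Gamma^Te/\zeta$. Then

$$e^Tx=1,\qquad\Sigma x=\omega x,\qquad\Sigma e=\mu e-(\mu-\omega)\zeta x,\qquad\Sigma_{ii}=\omega\zeta+\mu(1-\zeta).$$

Let $\mathcal S=\operatorname{span}(\Gamma)\cap e^\perp$. The columns of $\beta-xb^T$ lie in $\mathcal S$. With $a=\theta/\Sigma_{ii}$ and $y=x-a\Sigma e$, the columns of $\beta_\theta$ therefore lie in $\mathcal S+\operatorname{span}(y)$. Define

$$\omega'=\omega\{1+a(\mu-\omega)\zeta\},\qquad\delta=\frac{\omega'(1-a\omega)}{\omega(1-\theta)},\qquad D=I+(\delta-1)ee^T .$$

Here $\delta>0$, because $a\omega\le\theta<1$.

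We have

$$y=(\omega'/\omega)x-a\mu e,\qquad\omega'\Sigma^{-1}y=(\omega'/\omega)x-a\omega'e .$$

These vectors differ only in coordinate $i$, where they equal $1-\theta$ and $\delta(1-\theta)$ respectively. Thus $Dy=\omega'\Sigma^{-1}y$, and $D^{1/2}y$ is an eigenvector of $\Sigma'=D^{1/2}\Sigma D^{1/2}$ with eigenvalue $\omega'$.

The plane $\operatorname{span}(x,e)$ reduces both $\Sigma$ and $D$. On its orthogonal complement, which contains $\mathcal S$, we have $D=I$ and $\Sigma'=\Sigma$. Taking determinants on the plane shows that the other eigenvalue of $\Sigma'$ there is

$$\mu'=\delta\omega\mu/\omega'=\mu(1-a\omega)/(1-\theta).$$

Hence $(D^{1/2}\beta_\theta,\Sigma')$ satisfies (2.1) with the $u$-dimensional subspace $\mathcal S+\operatorname{span}(D^{1/2}y)$. The eigenvalues of $\Omega_\theta$ lie in $\{\omega,\omega'\}$, and those of $\Omega_{0,\theta}$ lie in $\{\mu,\mu'\}$. The stated ranges follow from $\Sigma_{ii}\ge\mu(1-\zeta)$ and $0\le a\omega\le\theta$.

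By equivariance, it remains to bound the risk in the family with means $\beta_\theta\tilde X_k$ and fixed covariance $\Sigma$. Its Fisher information for $\theta$ is $\nu$. Row $i$ of $\beta_\theta$ is $(1-\theta)b^T$. Put

$$\hat\theta=1-e^T\hat\beta S_nb/(b^TS_nb).$$

The Cauchy–Schwarz inequality gives $\ell_i\ge\nu(\hat\theta-\theta)^2$.

For a smooth prior density that vanishes at the endpoints and has Fisher information $\mathcal I$, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by $1/(\nu+\mathcal I)$. The density $(2/\epsilon)\sin^2(\pi\theta/\epsilon)$ on $[0,\epsilon]$ has $\mathcal I=4\pi^2/\epsilon^2$, which proves the claim. ∎
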